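\documentclass[aps,onecolumn,notitlepage,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\test}{\mathcal{E}^{\mathrm{test}}}
\newcommand{\train}{\mathcal{E}^{\mathrm{train}}}
\newcommand{\bias}{\mathcal{B}}
\newcommand{\Fmax}{F_{\max}}

\begin{document}

\title{Bias and variance of regression with random linear features on arbitrary networks:\\ minimum cuts, traps, and a diverging bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the standard solvable models of double descent, the test error diverges where two dimensions of the problem coincide. The variance carries the divergence and the classical bias stays finite. We determine how far this picture extends by solving ridge regression with random linear features on an arbitrary directed acyclic network of Gaussian layers, trained on any number of data populations. The fitted degrees of freedom form a flow through the network. The training error, test error, bias, and variance are given by a random walk that each layer reflects with a probability equal to its load. Phase transitions occur exactly where the minimum cut of the network is not unique, and there the walk is trapped between saturated layers. We compute the exponent of the test error at every point of the phase diagram and show that all generic peaks have the same shape. At a generic transition, we give a necessary and sufficient condition for the bias to diverge, for every choice of the weights and inputs that are averaged over. The classical bias stays finite at every generic transition whose location depends on a sample size, and it is always bounded for a single population. With two populations it can diverge, at a peak whose location is set by the architecture alone. All results are proved.
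\end{abstract}

\maketitle

\section{Introduction}

The bias-variance decomposition splits the test error of a model into the error of its average prediction and the fluctuation around that average~\cite{Geman}. Double descent, in which the test error peaks and then falls again as a model grows~\cite{Belkin}, has prompted many attempts to decide which part is responsible for the peak. The answer depends on the average that is taken. If only the label noise is averaged, the bias can diverge~\cite{Hastie,Ba}. If the random weights of the model are averaged along with the training set, it does not~\cite{Yang,Adlam,Lin}.

Rocks and Mehta argued for the classical definition, which averages over the training set and nothing else~\cite{RM1,RM2}. In Ref.~\cite{RM2} they applied it to regression with random linear features, with $M$ samples, $N_f$ inputs, and $N_p$ hidden features. They found three regimes, according to which of these numbers is smallest, and made three observations. The spectral gap of the Hessian closes on every phase boundary. The test error diverges on only two of the three boundaries. Where it does, the variance diverges and the bias does not. They also found a finite bias for nonlinear features~\cite{RM1}. It is natural to ask whether these observations are general laws, and what decides the exceptions.

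Later work has solved several other architectures, including chains of layers~\cite{ZV}, parallel blocks of features~\cite{Meng}, and one random layer trained on several Gaussian groups~\cite{MPD}. The closest results concern models with no hidden weights, in which the design matrix has independent entries with a variance profile. For such designs, Huang, Ye, Laha, and Austern located the variance peaks using maximum matchings of a bipartite graph~\cite{Huang}. Kr\"uger and Renfrew found the exponent of the eigenvalue density at zero for block profiles~\cite{KR}. References~\cite{MPD,Huang} average only the noise when they define the bias. Directed networks of random matrices were suggested as a generalization of matrix products in Ref.~\cite{Burda}. To our knowledge, neither the phase diagram of regression on such networks nor the behavior of the classical bias on them has been determined.

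Here we solve the problem for every network. The first observation of Ref.~\cite{RM2} is a general law, the second follows from a combinatorial rule, and the third holds for one population but fails for two.

\subsection*{Summary of Major Results}

\begin{itemize}
\item We obtain the training error, test error, bias, and variance of every network in terms of a flow and a random walk on it (Theorem~\ref{thm:solution}). Each definition of the bias corresponds to killing the walk on a different set of edges.
\item The ridge-less phases are the regions in which the minimum cut is unique. The Hessian has a gap there and nowhere else. At every point of the phase diagram, the test error of each population grows as a rational power of the regularization, which we compute from the graph (Theorem~\ref{thm:phases}).
\item At a generic transition, each error either stays bounded or diverges as $(\Delta^2+\kappa\lambda)^{-1/2}$, where $\Delta$ is the distance to the transition and $\lambda$ is the regularization. We give the exact condition for divergence (Theorem~\ref{thm:bias}).
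\item Generic transitions that involve a sample size produce variance peaks. Transitions that involve only layer widths can make the classical bias diverge, and we give a five-node example (Corollary~\ref{cor:classical} and Sec.~\ref{sec:example}).
\end{itemize}

\section{Theoretical Setup}

\subsection{Model Architectures (Student Models)}

A \emph{network} is a finite directed acyclic graph $(V,E)$. The nodes without incoming edges are the \emph{data nodes}. A data node $g$ stands for a population with $N_g$ training samples. Every other node $v$ is a \emph{layer} with $N_v$ units, and some of the layers are designated as \emph{readouts}. A \emph{route} is a directed path from a data node to a readout. We assume that every node lies on a route.

Each edge $e=(u,v)$ carries an independent $N_u\times N_v$ matrix $W_e$, with independent normal entries of mean zero and variance $J_e/n$, where $J_e>0$. On a \emph{data edge} $(g,j)$, the rows of $W_e$ are the inputs that the samples of population $g$ feed into layer $j$. On the other edges, $W_e$ is a matrix of frozen weights. A layer adds up everything it receives. We collect the $W_e$ into one square block matrix $W$ and set
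\begin{equation}
H=(I-W)^{-1}=I+W+W^2+\cdots,
\end{equation}
which is a finite sum. The block $H_{gv}$ holds the activations of layer $v$ on the samples of population $g$. The design matrix $Z$ is the submatrix of $H$ with rows in the data nodes and columns in the readouts.

This class allows any depth, parallel branches, bottlenecks, random skip connections, and populations that share only some of their inputs. The model of Ref.~\cite{RM2} is the chain $g\to f\to p$ with readout $p$, where $n=M$, $J_{gf}=\sigma_X^2M/N_f$, and $J_{fp}=\sigma_W^2M/N_p$.

\subsection{Data Distribution (Teacher Model)}

Each node has an independent vector $\beta_v\sim\mathcal N(0,\rho_vI_{N_v})$, with $\rho_v\ge0$. The training labels of population $g$ are
\begin{equation}
y_g=\beta_g+\sum_{\text{layers }v}H_{gv}\beta_v .
\end{equation}
Thus $\beta_g$ is the label noise, and the vectors on the layers define a linear teacher. A test point from population $g$ consists of a fresh row $x_j$ for each matrix $W_{gj}$ and a fresh noise value. We write $y^*$ for its noiseless label.

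\subsection{Fitting Procedure}

The readout weights are fitted to the pooled labels $y$ by ridge regression,
\begin{equation}
\hat w=(\lambda I+Z^TZ)^{-1}Z^Ty .
\end{equation}
At $\lambda=0$ we use the minimum-norm solution $\hat w=Z^+y$. We call $Z^TZ$ the Hessian. Extend $\hat w$ by zero to all nodes and let $\delta=H(\beta-\hat w)$. Then $\delta_g$ is the vector of training residuals of population $g$, and the prediction $\hat y$ at a test point from $g$ satisfies
\begin{equation}
y^*-\hat y=\sum_{(g,j)\in E}x_j\cdot\delta_j .\label{eq:testpoint}
\end{equation}

\subsection{Model Evaluation and Bias-Variance Decomposition}

We work in the thermodynamic limit $n\to\infty$, with $N_v/n\to\alpha_v\in(0,\infty)$, and we call $\alpha_v$ the \emph{width} of $v$. With all sources of randomness averaged, the errors of population $g$ are
\begin{equation}
\train_g=\lim\E\|\delta_g\|^2/N_g,\qquad \test_g=\rho_g+\lim\E\,(y^*-\hat y)^2 .
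\end{equation}
For a set of edges $R\subseteq E$, let $\E_R$ average over the label noise and the matrices on $R$, with the test point held fixed. The squared bias associated with $R$ is
\begin{equation}
\bias_g^R=\lim\E\big[(\E_R[y^*-\hat y])^2\big],
\end{equation}
and the associated variance is $\test_g-\bias^R_g-\rho_g$. The \emph{classical} bias~\cite{Geman,RM1,RM2} takes $R$ to be the set of data edges. The fixed-design bias~\cite{Hastie,Ba} takes $R=\emptyset$, and the ensemble bias~\cite{Yang,Adlam,Lin} takes $R=E$.

\subsection{Derivation of the Solutions}

We write the estimator as a linear system in the matrices $W_e$ and close its cavity equations by Gaussian integration by parts, a standard method in random matrix theory~\cite{HT}. We compute the bias from two replicas, following Refs.~\cite{RM1,RM2}. Most of the work lies in the ridge-less limit of the resulting equations. The proofs are in the Appendices. Unless we say otherwise, $n\to\infty$ is taken before $\lambda\to0$. The symbols $\lesssim$ and $\asymp$ hide positive constants that do not depend on $\lambda$.

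\section{Analytic Expressions}\label{sec:solution}

For a path $\pi$, let $J_\pi$ be the product of the $J_e$ along it. We look for numbers $m_v>0$ such that
\begin{equation}
F_\pi=\frac{J_\pi}{\lambda}\prod_{v\in\pi}m_v\quad\text{for every route }\pi,\qquad
m_v+\sum_{\pi\ni v}F_\pi=\alpha_v\quad\text{for every node }v.\label{eq:flow}
\end{equation}
We think of $F_\pi$ as a flow along $\pi$ and of $m_v$ as the capacity left free at $v$. Let $f_v$ and $f_e$ be the total flows through a node and an edge, and let $\phi_v=f_v/\alpha_v\in(0,1)$ be the \emph{load} of $v$. The total flow $|F|=\sum_\pi F_\pi$ turns out to be the limit of $n^{-1}\E\Tr Z^TZ(\lambda I+Z^TZ)^{-1}$, the number of fitted degrees of freedom.

We give each node two \emph{ports}, an upstream port $v^-$ and a downstream port $v^+$. Define a matrix $K$, indexed by ports, in which each edge $e=(u,v)$ contributes the four entries
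\begin{equation}
K(u^+,v^+)=J_e\alpha_v(1-\phi_v)^2,\qquad K(u^+,v^-)=J_e\alpha_v\phi_v^2,\qquad
K(v^-,u^\pm)=\frac{(f_e/f_v)^2}{J_e\alpha_u}.\label{eq:K}
\end{equation}
All other entries are zero. Let $K_R$ be $K$ with the entries of the edges in $R$ deleted. We regard $\rho$ as a vector on ports, with $\rho(v^+)=\rho_v$ and $\rho(v^-)=0$. Let $\rho'$ be the same vector with the label noise set to zero.

\begin{theorem}\label{thm:solution}
For every network and every $\lambda>0$, Eq.~\eqref{eq:flow} has a unique positive solution, the spectral radius of $K$ is less than one, and
\begin{equation}
\test_g=\big[(I-K)^{-1}\rho\big](g^+),\qquad
\train_g=(1-\phi_g)^2\,\test_g,\qquad
\bias^R_g=\big[K(I-K_R)^{-1}\rho'\big](g^+).\label{eq:solution}
\end{equation}
\end{theorem}

These formulas describe a random walk. Define
\begin{equation}
A_v=\sum_{\pi:\ \text{data}\to v}J_\pi\prod_{k\in\pi\setminus v}m_k,\qquad
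B_v=\frac1\lambda\sum_{\pi:\ v\to\text{readout}}J_\pi\prod_{k\in\pi\setminus v}m_k,\label{eq:AB}
\end{equation}
where paths of length zero are allowed, so that $A_g=1$ at data nodes. Then
\begin{equation}
f_v=m_vA_vB_v,\qquad f_{uv}=J_{uv}\,m_uA_u\,m_vB_v .\label{eq:fAB}
\end{equation}
Give the ports the \emph{heights} $h(v^-)=A_v$ and $h(v^+)=1/B_v$. By Eq.~\eqref{eq:fAB}, the matrix $T(x,y)=h(x)K(x,y)/h(y)$ has the entries
\begin{equation}
\begin{aligned}
T(u^+,v^-)&=\frac{f_e}{f_u}\,\phi_v, &\qquad T(u^+,v^+)&=\frac{f_e}{f_u}\,(1-\phi_v),\\
T(v^-,u^+)&=\frac{f_e}{f_v}\,\phi_u, &\qquad T(v^-,u^-)&=\frac{f_e}{f_v}\,(1-\phi_u).
\end{aligned}\label{eq:T}
\end{equation}
A walker leaves a port along an edge chosen in proportion to its flow. The node that it meets reflects it with probability equal to the load, and transmits it otherwise. The walker exits the network when it reaches the upstream port of a data node, or when it follows the flow that ends at a readout. Replacing $K$ by $K_R$ kills the walker whenever it uses an edge of $R$. We write $T_R$ for this killed walk.

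The contribution of the label noise is especially simple. If there is no teacher, then
\begin{equation}
\test_g=\rho_g+B_g\sum_{\text{data nodes }k}\rho_k\,\Pr[\text{the walker started at }g^+\text{ exits at }k^-],\qquad B_g=\frac{\phi_g}{1-\phi_g}.\label{eq:landauer}
\end{equation}
This resembles Landauer's expression for the resistance of a scatterer as the ratio of its reflection and transmission probabilities~\cite{Landauer}. A layer with load one is a perfect mirror, and we will see that all divergences come from walkers caught between such mirrors.

\section{Phase Transitions, Susceptibilities, and Eigenvalue Spectra}\label{sec:phases}

A \emph{maximum flow} is a choice of $F_\pi\ge0$ that maximizes $|F|$ subject to $f_v\le\alpha_v$. A \emph{cut} is a set of nodes that meets every route. By the max-flow min-cut theorem, the maximal value $\Fmax$ is the smallest total width of a cut~\cite{FF}. As $\lambda\to0$, the solution of Eq.~\eqref{eq:flow} converges to the maximum flow of largest entropy (Lemma~\ref{lem:limit}).

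Call a node or an edge \emph{used} if some maximum flow passes through it. Call a node \emph{full} if $f_v=\alpha_v$ in every maximum flow. Data nodes and readouts are always used. On the ports of the used nodes, join $u^+$ to $v^-$ when the edge $(u,v)$ is used, and join $v^-$ to $v^+$ when $v$ is not full. We call the connected components \emph{cells}. They are a version of the Picard--Queyranne description of all minimum cuts~\cite{PQ}. A cell is
\begin{itemize}
\item a \emph{top cell} if it contains $g^-$ for some data node $g$;
\item a \emph{bottom cell} if it contains $r^+$ for some readout $r$;
\item a \emph{trap} otherwise.
\end{itemize}
Cells are connected by two kinds of \emph{gates}, each with an upper and a lower cell. A full node $v$ is a gate, whose upper cell contains $v^-$ and whose lower cell contains $v^+$. A \emph{bridge} is a directed path from a used node $u$ to a used node $v$, all of whose edges and interior nodes are unused. It is a gate whose upper cell contains $v^-$ and whose lower cell contains $u^+$. We write $C'\succ C$ if some gate has upper cell $C'$ and lower cell $C$. This relation has no cycles, and no cell is both top and bottom (Lemma~\ref{lem:heights}).

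A trap $C$ can exist only if the capacity that enters it equals the capacity that leaves it, that is, only where
\begin{equation}
\Delta_C=\sum_{v\text{ full},\ v^+\in C}\alpha_v-\sum_{v\text{ full},\ v^-\in C}\alpha_v\label{eq:Delta}
\end{equation}
vanishes. The widths that have traps therefore lie on finitely many hyperplanes.

Set $\theta(C)=0$ for top cells and $\theta(C)=1$ for bottom cells. For traps, define $\theta$ by
\begin{equation}
\theta(C)=\frac12\Big(\max_{C'\succ C}\theta(C')+\min_{C\succ C'}\theta(C')\Big).\label{eq:theta}
\end{equation}
This is the min-max averaging problem of Kr\"uger and Renfrew~\cite{KR}, posed here on the cells of a network. It has a unique solution, which is rational and lies strictly between $0$ and $1$ on traps. If $C$ is the cell of $g^+$, we put
\begin{equation}
\theta_g=\begin{cases}\theta(C)&\text{if $C$ is a top cell or a trap},\\ \max_{C'\succ C}\theta(C')&\text{if $C$ is a bottom cell}.\end{cases}
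\end{equation}
Finally, let $\nu=\lim n^{-1}\E\Tr(\lambda I+Z^TZ)^{-1}$ be the susceptibility of the fit parameters, and let $\alpha_{\rm out}$ be the total width of the readouts.

\begin{theorem}\label{thm:phases}
Fix any network and any widths.
\begin{enumerate}
\item[(a)] There is no trap if and only if the minimum cut is unique. In that case the smallest nonzero eigenvalue of the Hessian stays above a positive constant with probability $1-e^{-cn}$. The errors of the minimum-norm estimator then have finite limits as $n\to\infty$, equal to the limits of Eq.~\eqref{eq:solution} as $\lambda\to0$.
\item[(b)] Let $\theta_{\min}$ be the smallest value of $\theta$ on a cell that is not a top cell. As $\lambda\to0$,
\begin{equation}
\nu-\frac{\alpha_{\rm out}-\Fmax}{\lambda}\asymp\lambda^{\theta_{\min}-1}.\label{eq:nu}
\end{equation}
In particular, the gap closes whenever there is a trap.
\item[(c)] If every population has label noise, then as $\lambda\to0$,
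\begin{equation}
\test_g\asymp\lambda^{-\theta_g}.\label{eq:exponent}
\end{equation}
Thus $\test_g$ diverges if and only if $g^+$ lies in a trap, or in a bottom cell that shares a gate with a trap.
\end{enumerate}
\end{theorem}

The Hessian is sensitive to every trap, whereas a population is sensitive only to the traps that its walker can reach. This is why a gap can close without any effect on the test error.

For a single population the rule is simple. If $g^+$ lies in a bottom cell, then so does all the flow after it, and there are no traps. The test error therefore diverges only if $g^+$ lies in a trap. This happens exactly when the sample size equals the smallest width of a cut made of layers.

\section{Divergence of the Bias}\label{sec:bias}

We call a transition \emph{generic} if there is exactly one trap. Two different traps give linearly independent forms~\eqref{eq:Delta}. Indeed, proportional forms would require either a port that belongs to both traps, or a cycle in $\succ$. The remaining transitions therefore have codimension at least two.

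We say that $R$ \emph{drains} a trap if it contains a used edge $(u,v)$ with $u^+$ and $v^-$ in the trap. The entries of $K$ that survive as $\lambda\to0$ give the following \emph{arrows} between ports. Along every edge $(u,v)$, there is an arrow $u^+\to v^-$ if $v$ is used, and an arrow $u^+\to v^+$ if $v$ is not full. Along every used edge $(u,v)$, there are also arrows $v^-\to u^+$ and $v^-\to u^-$.

We say that $g$ is \emph{coupled to the teacher through a trap $C$} if there is a chain of arrows that starts at $g^+$, then visits $C$, and ends at the port $v^+$ of a layer with $\rho_v>0$, such that no arrow after the first runs along an edge of $R$.

\begin{theorem}\label{thm:bias}
Fix a network and $R\subseteq E$, and let $(\alpha,\lambda)\to(\alpha^*,0)$ in any way. Cells and arrows refer to $\alpha^*$.
\begin{enumerate}
\item[(a)] If $R$ drains every trap, then $\bias^R_g$ has a finite limit for every $g$.
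\item[(b)] Suppose that there is exactly one trap $C$ and that $R$ does not drain it. If $g$ is coupled to the teacher through $C$, then
\begin{equation}
\bias_g^R=\frac{c+o(1)}{\sqrt{\Delta_C(\alpha)^2+\kappa\lambda}},\label{eq:shape}
\end{equation}
where $c>0$, and $\kappa>0$ does not depend on $g$ or $R$. Otherwise $\bias_g^R$ stays bounded. The same alternative holds for $\test_g$, with $R=\emptyset$ and with chains that may also end at a data node with label noise.
\item[(c)] Let $S_g=\lim\E (y^*)^2$ be the signal power of population $g$. For all widths and all $\lambda>0$, the classical bias satisfies
\begin{equation}
\sum_gm_g\,\bias_g\le\sum_gm_g\,S_g .\label{eq:biasbound}
\end{equation}
\end{enumerate}
\end{theorem}

Where several transitions meet, every bias that is not identically zero still behaves as a rational power of $\lambda$. Its exponent can be computed from spanning forests of the walk (Appendix~\ref{app:shape}).

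Theorem~\ref{thm:bias} accounts for the disagreement between the definitions of the bias. The ensemble average drains every trap, and the fixed-design average drains none. The classical average drains a trap $C$ exactly when some $g^+$ lies in $C$. In that case $g$ is full, so its sample size appears in $\Delta_C$. Applying the theorem to the data edges gives the following classification.

\begin{corollary}\label{cor:classical}
Consider a generic transition $\Delta_C=0$, with label noise in every population.
\begin{enumerate}
\item[(i)] If $\Delta_C$ involves the sample size of population $g$, then the variance of $g$ diverges as in Eq.~\eqref{eq:shape}, and the classical bias of every population stays finite.
\item[(ii)] If $\Delta_C$ involves only the widths of layers, then the classical bias of $g$ diverges if and only if $g$ is coupled to the teacher through $C$.
\end{enumerate}
With a single population, the classical bias never exceeds the signal power, at any widths.
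\end{corollary}

\subsection{A Bias Peak}\label{sec:example}

Take two data nodes $1$ and $2$, and three layers $j$, $k$, and $l$. The edges are
\begin{equation}
1\to j\to k,\qquad 2\to k,\qquad 2\to l,
\end{equation}
all with $J_e=1$. The readouts are $k$ and $l$, and the teacher acts only on $j$. The first population follows the model of Ref.~\cite{RM2}. The second feeds directly into the same readout and also has features of its own.

Suppose that $\alpha_1>\alpha_j>\alpha_k$ and $\alpha_2<\alpha_l$. The unique minimum cut is $\{k,2\}$, and the edge $(2,k)$ is unused. The limiting loads are $\phi_k=\phi_2=1$, $\phi_1=\alpha_k/\alpha_1$, $\phi_j=\alpha_k/\alpha_j$, and $\phi_l=\alpha_2/\alpha_l$. For the minimum-norm estimator, Eq.~\eqref{eq:solution} gives
\begin{equation}
\test_1=\frac{\rho_1+\rho_j(\alpha_j-\alpha_k)}{1-\alpha_k/\alpha_1},\qquad
\test_2=\frac{1}{1-\alpha_2/\alpha_l}\left[\rho_2+\frac{\alpha_k\,(\rho_j+\test_1/\alpha_1)}{\alpha_j-\alpha_k}\right],\qquad
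\bias_2=\frac{\rho_j\,\alpha_k}{\alpha_j-\alpha_k},\label{eq:example}
\end{equation}
where $\bias_2$ is the classical bias.

At $\alpha_k=\alpha_j$, the ports $j^+$ and $k^-$ form a trap. The first population does not notice it, just as at the minimal bias transition of Ref.~\cite{RM2}. The second population reaches the trap through the bridge $(2,k)$, and its classical bias diverges. The height of the bias peak and its location do not depend on either sample size within this range. When $\alpha_1$ and $\alpha_l$ are large, the bias makes up almost the entire peak of the test error.

The mechanism is direct. To fit the first population, the readout must invert a nearly square weight matrix, and it does so in the same way for every training set. The resulting large weights cancel on the first population, but not on the second. Averaging over training sets cannot remove them.

\section{Comparison to Earlier Models}

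For the chain $g\to f\to p$, Eq.~\eqref{eq:flow} is the cubic equation of Ref.~\cite{RM2} for the susceptibility $\chi=m_g$. The three possible minimum cuts are its three regimes. When $M$ is smallest, the loads are $1$, $1/\alpha_f$, and $1/\alpha_p$. The killed walk then bounces between $f$ and $p$, and summing its geometric series gives
\begin{equation}
\bias_g=\sigma_\beta^2\sigma_X^2\,\frac{(1-1/\alpha_f)^2}{1-1/(\alpha_f\alpha_p)},\qquad \sigma_\beta^2=\rho_f ,
\end{equation}
which is the bias found there for a linear teacher. The two interpolation boundaries are of type (i) in Corollary~\ref{cor:classical}. The minimal bias boundary is of type (ii), with $g^+$ in a top cell. At the point where all three boundaries meet there are two traps, with $\theta=1/3$ and $\theta=2/3$, so the test error grows as $\lambda^{-1/3}$.

For a chain of any depth, the ratios $r_v=\phi_v/(1-\phi_v)$ of successive layers add like resistances in series. With $r$ the sum of $r_v$ over the layers, Eq.~\eqref{eq:landauer} gives the noise contribution $\rho_g\,r_gr/(1+r_g+r)$. In the interpolation regime this is $\rho_g\sum_v\alpha_g/(\alpha_v-\alpha_g)$, as in Ref.~\cite{ZV}.

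The usual Gaussian surrogate for nonlinear random features adds independent noise to the hidden features~\cite{MM,DAscoli}. In our language it adds the edge $g\to p$. The input layer is then no longer a cut, and only the transition $N_p=M$ remains. This accounts for the difference between the linear and nonlinear phase diagrams noted in Ref.~\cite{RM2}. It is a statement about the surrogate, since we do not prove a Gaussian equivalence here.

Networks in which every edge is a data edge give block variance profiles. Maximum flows then become fractional matchings, and the cells play the role of the Dulmage--Mendelsohn blocks in Refs.~\cite{Huang,KR}. Reference~\cite{Huang} allows more general profiles than these, and lets $\lambda$ decrease with $n$. In such networks every trap contains a used data edge, so the classical bias is always finite. The bias peak requires hidden weights.

\section{Conclusions}

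For random linear features on any network, the phase diagram is the diagram of minimum cuts, and every divergence comes from a trap between saturated nodes. An average removes the effect of a trap when it resamples a matrix inside that trap. The classical average resamples the data, so it removes the peaks that are located by a sample size. It need not remove the peaks that are built into the architecture. The rule that double descent is a variance effect therefore holds for one population, but not in general.

Our results assume linear activations and independent Gaussian matrices. They do not cover identity skip connections, shared weights, or learned features. Exactly at a transition, we take $n\to\infty$ before $\lambda\to0$, so we do not describe the finite-size rounding of the peaks. The example of Sec.~\ref{sec:example} suggests looking for bias peaks in models where several data sources share a frozen encoder or an embedding space.

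\appendix

\section{Cavity Derivations}

This Appendix proves Theorem~\ref{thm:solution}, Eq.~\eqref{eq:landauer}, and Theorem~\ref{thm:bias}(c).

\subsection{Linear System of Equations}

Let $a$ be the coordinate projection onto the data nodes, and let $b$ be $1/\lambda$ times the projection onto the readouts. We write $a_v$ and $b_v$ for their values on node $v$. Define
\begin{equation}
G=(\mathcal M_0-\mathcal W)^{-1},\qquad
\mathcal M_0=\begin{pmatrix}a&I\\ I&-b\end{pmatrix},\qquad
\mathcal W=\begin{pmatrix}0&W^T\\ W&0\end{pmatrix}.
\end{equation}
With $\tilde Z=aHb^{1/2}$, direct multiplication shows that the inverse exists and has the blocks
\begin{equation}
G^{11}=Hb^{1/2}(I+\tilde Z^T\tilde Z)^{-1}b^{1/2}H^T,\quad
G^{22}=-H^Ta(I+\tilde Z\tilde Z^T)^{-1}aH,\quad
G^{12}=(G^{21})^T=H(I+bG^{22}).\label{eq:G}
\end{equation}
Hence $G^{11}\succeq0\succeq G^{22}$. The dual form of ridge regression reads $\hat w=-bG^{22}\beta$. It follows that $\delta=G^{12}\beta$, and that $\delta_g=-(G^{22}\beta)_g$ at data nodes.

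For a matrix $Y$ of the same shape as $G$, let $\langle Y\rangle_v$ be the $2\times2$ matrix with entries $N_v^{-1}\Tr (Y^{ij})_{vv}$. At fixed $\lambda$, the norm $\|G\|$ is bounded by a polynomial in $\|W\|$, and all moments of $\|W\|$ are bounded in $n$. The derivative of $G$ in a direction $\mathcal W'$ is $G\mathcal W'G$. The Gaussian Poincar\'e inequality therefore shows that the normalized block traces of $G$, and of a product of two such inverses, have variance $O(n^{-2})$.

Let $\mathcal W'$ be an independent copy of $\mathcal W$, and let $\mathcal W'_{E'}$ be its restriction to a set of edges $E'$. For fixed $Y$, the average $\E[\mathcal W'Y\mathcal W'_{E'}]$ acts on node $v$ as the scalar $2\times 2$ matrix
\begin{equation}
\mathcal S_{E'}(Y)_v=\diag\Big(\sum_{(k,v)\in E'}J_{kv}\alpha_k\langle Y\rangle_k^{22},\ \sum_{(v,k)\in E'}J_{vk}\alpha_k\langle Y\rangle_k^{11}\Big),
\end{equation}
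up to an error of norm $o(\|Y\|)$. The error comes from replacing $N_k/n$ by $\alpha_k$, and from the off-diagonal blocks. The latter are blockwise transposes of parts of $Y$, multiplied by $J_e/n$.

\subsection{Self-consistency Equations}

Gaussian integration by parts gives $\E[\mathcal WG]=\E[\mathcal W'G\mathcal W'G]$. Pass to a subsequence on which each $\E\langle G\rangle_v$ converges to a matrix $G_v$. Set $Q_v=\alpha_vG_v^{11}\ge0$ and $P_v=-\alpha_vG_v^{22}\ge0$. Taking block traces in $(\mathcal M_0-\mathcal W)G=I$ and using concentration, we get
\begin{equation}
\begin{pmatrix}A_v&1\\1&-B_v\end{pmatrix}G_v=I,\qquad
A_v=a_v+\sum_{(k,v)\in E}J_{kv}P_k,\qquad B_v=b_v+\sum_{(v,k)\in E}J_{vk}Q_k .\label{eq:cavity}
\end{equation}
With $m_v=\alpha_v/(1+A_vB_v)>0$, this says that
\begin{equation}
G_v=\frac{m_v}{\alpha_v}\begin{pmatrix}B_v&1\\1&-A_v\end{pmatrix},\qquad P_v=m_vA_v,\qquad Q_v=m_vB_v .
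\end{equation}
Iterating the recursions for $A_v$ and $B_v$ along the acyclic graph gives Eq.~\eqref{eq:AB}. The identity $\alpha_v=m_v+m_vA_vB_v$ is then Eq.~\eqref{eq:flow}.

In the variables $x_v=\log m_v$, Eq.~\eqref{eq:flow} is the stationarity condition for the strictly convex function
\begin{equation}
\sum_v(e^{x_v}-\alpha_vx_v)+\frac1\lambda\sum_\pi J_\pi\exp\Big(\sum_{v\in\pi}x_v\Big).
\end{equation}
Its solution is therefore unique, and the whole sequence converges.

The restriction of $-G^{22}$ to the data nodes is $(I+ZZ^T/\lambda)^{-1}$, and $P_g=m_g$. Hence
\begin{equation}
|F|=\sum_g(\alpha_g-m_g)=\lim n^{-1}\E\Tr Z^TZ(\lambda I+Z^TZ)^{-1}=\alpha_{\rm out}-\lambda\nu .\label{eq:dof}
\end{equation}

\subsection{Bias-Variance Decomposition}

Take two replicas that share the teacher and the matrices outside $R$, and that have independent label noise and independent matrices on $R$. By Eq.~\eqref{eq:testpoint},
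\begin{equation}
\bias_g^R=\lim\sum_{(g,j)\in E}J_{gj}\,n^{-1}\E\big[\delta_j^{(1)}\cdot\delta_j^{(2)}\big].\label{eq:tworeplicas}
\end{equation}
Let $Y=G_{(1)}\Omega G_{(2)}$, where $\Omega$ acts on node $v$ as $\Omega_v=\diag(0,\rho'(v^+))$. Then $\E[\delta_v^{(1)}\cdot\delta_v^{(2)}]=N_v\E\langle Y\rangle_v^{11}$. Integration by parts in the first replica gives
\begin{equation}
\E[\mathcal W_{(1)}Y]=\E[\mathcal W'G_{(1)}\mathcal W'Y]+\E[\mathcal W'Y\mathcal W'_{E\setminus R}G_{(2)}].
\end{equation}
Let $Y_v$ be a subsequential limit of $\E\langle Y\rangle_v$. Taking block traces in $(\mathcal M_0-\mathcal W_{(1)})Y=\Omega G_{(2)}$ and using Eq.~\eqref{eq:cavity}, we get
\begin{equation}
Y_v=G_v\big[\Omega_v+\mathcal S_{E\setminus R}(Y)_v\big]G_v .
\end{equation}
Write the diagonal matrix in brackets as $\diag(A_v^2X(v^-),X(v^+))$. Then
\begin{equation}
Y_v^{11}=(1-\phi_v)^2X(v^+)+\phi_v^2X(v^-),\qquad
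Y_v^{22}=\frac{m_v^2A_v^2}{\alpha_v^2}\big[X(v^+)+X(v^-)\big].\label{eq:Y}
\end{equation}
Substitute these into the definition of $X$, and use $f_{uv}/f_v=J_{uv}m_uA_u/A_v$. The result is $X=\rho'+K_RX$.

The matrix $K_R$ is similar to $T_R$. From any port, the walker has a positive probability of exiting by being transmitted at every node. The spectral radius is therefore less than one, and $X=(I-K_R)^{-1}\rho'$ does not depend on the subsequence. Equations~\eqref{eq:tworeplicas} and~\eqref{eq:Y} give $\bias_g^R=(KX)(g^+)$.

For the test error we take two identical replicas, so that $R=\emptyset$ and $\rho'$ is replaced by $\rho$. This gives $\test_g=\rho_g+(KX)(g^+)=X(g^+)$. Since $X(g^-)=0$ and $A_g=1$, we also have $\train_g=Y_g^{22}=(1-\phi_g)^2X(g^+)$. This proves Theorem~\ref{thm:solution}.

\subsection{Two Consequences of the Walk}

In terms of the walk, $\test_g=B_g\sum_k\rho_kB_k^{-1}(I-T)^{-1}(g^+,k^+)$. For a data node $k$, Eq.~\eqref{eq:T} gives $T(x,k^+)=B_kT(x,k^-)$ for every port $x$. The expected number of visits to $k^+$ after time zero is thus $B_k$ times the probability of exiting at $k^-$. This proves Eq.~\eqref{eq:landauer}.

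Let $\mu(v^\pm)=f_v$. Conservation of flow gives
\begin{equation}
\mu T\le\mu .\label{eq:stationary}
\end{equation}
Let $R$ be the set of data edges, and put $\iota(y)=\sum_gf_gT(g^+,y)$. The rows $g^+$ of $T_R$ vanish, so $\iota+\mu T_R\le\mu$, and hence $\iota(I-T_R)^{-1}\le\mu$. Since $m_g=f_gh(g^+)$, we obtain
\begin{equation}
\sum_gm_g\bias_g=\sum_y\big[\iota(I-T_R)^{-1}\big](y)\,h(y)\rho'(y)\le\sum_{\text{layers }v}\rho_v\,m_vA_v .
\end{equation}
Expand $m_vA_v$ by Eq.~\eqref{eq:AB}, and bound $m_k$ by $\alpha_k$ at every layer. The result is Eq.~\eqref{eq:biasbound}, because
$S_g=\sum_{\text{layers }v}\rho_v\sum_{\pi:\,g\to v}J_\pi\prod_{k\in\pi\setminus g}\alpha_k$.

\section{Solutions in the Ridge-less Limit}

Throughout this Appendix, $(\alpha,\lambda)\to(\alpha^*,0)$. The words used, full, cell, and gate refer to $\alpha^*$.

\subsection{The Limiting Flow}

The first lemma is a version of a known property of exponential penalties in linear programming~\cite{CSM}.

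\begin{lemma}\label{lem:limit}
The solution $(F,m)$ converges to the maximum flow $(F^*,m^*)$ at $\alpha^*$ that maximizes the entropy
$-\sum_\pi F_\pi[\log(F_\pi/J_\pi)-1]-\sum_vm_v(\log m_v-1)$.
This flow passes through every used node and edge, and $m_v^*=0$ only at full nodes.
\end{lemma}

\begin{proof}
For any real vector $(F',m')$ with $m'_v+\sum_{\pi\ni v}F'_\pi=0$ for all $v$, Eq.~\eqref{eq:flow} gives
\begin{equation}
\sum_\pi F'_\pi\log(F_\pi/J_\pi)+\sum_vm'_v\log m_v=\log(1/\lambda)\sum_\pi F'_\pi .\label{eq:direction}
\end{equation}
First let $(F',m')$ be a maximum flow at $\alpha$ minus $(F,m)$. The left side is bounded above, because $F$ and $m$ are bounded, and $x\log x$ is bounded below. So $\Fmax(\alpha)-|F|\to0$. Since $\Fmax$ is continuous, every limit point $(F^*,m^*)$ is a maximum flow at $\alpha^*$.

Next let $(F',m')$ be any maximum flow at $\alpha^*$ minus $(F^*,m^*)$, and follow the corresponding subsequence. The right side vanishes. On the left, the coordinates that are positive in $(F^*,m^*)$ give bounded terms. A coordinate that vanishes there but is positive in the other flow would give a term tending to $-\infty$, and no term could cancel it. Hence $(F^*,m^*)$ has the largest support among maximum flows. The limit of Eq.~\eqref{eq:direction} now says that it is a critical point of the entropy on the set of maximum flows. Strict concavity makes it unique.
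\end{proof}

\subsection{Heights and Leaks}

Define the \emph{leak} $\epsilon_\gamma$ of a gate $\gamma$ as follows. For a full node $v$ it is $m_v$. For a bridge it is the total flow of the routes that contain the bridge. All leaks tend to zero. Let $h(C)$ be the height of one fixed port of the cell $C$. Let $L^\uparrow_C$ be the total leak of the gates whose lower cell is $C$, and let $L^\downarrow_C$ be the total leak of the gates whose upper cell is $C$.

\begin{lemma}\label{lem:heights}
All data nodes and readouts are used, and $\lambda\lesssim h\lesssim1$ on the ports of used nodes. Within a cell, all ratios of heights have positive finite limits. So does $h$ on top cells, and so does $h/\lambda$ on bottom cells. For a gate with upper cell $C'$ and lower cell $C$,
\begin{equation}
\epsilon_\gamma=(c_\gamma+o(1))\,h(C)/h(C'),\qquad c_\gamma>0 .\label{eq:leak}
\end{equation}
Every trap has a gate above it and a gate below it, and satisfies
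\begin{equation}
L_C^\uparrow-L_C^\downarrow=\Delta_C(\alpha),\qquad \Delta_C(\alpha^*)=0.\label{eq:balance}
\end{equation}
\end{lemma}

\begin{proof}
Since $m_v\le\alpha_v$, we have $A_v\lesssim1$ and $B_v\lesssim1/\lambda$. By Eqs.~\eqref{eq:AB} and~\eqref{eq:fAB},
\begin{equation}
\frac{h(v^+)}{h(v^-)}=\frac{m_v}{f_v},\qquad
\sum_{\pi\supseteq\gamma}F_\pi=f_uf_vJ_\gamma\Big(\prod_{k\text{ interior to }\gamma}m_k\Big)\frac{h(u^+)}{h(v^-)}\label{eq:ratios}
\end{equation}
for every node $v$ and every path $\gamma$ from $u$ to $v$ with at least one edge. The first identity gives $\lambda\lesssim h(v^+)\lesssim h(v^-)\lesssim1$ when $v$ is used.

At unused nodes $m_k\to\alpha_k^*>0$. Every route contains a used node, since otherwise its flow would be of order $1/\lambda$. Suppose that a data node were unused, and follow a route from it up to the first used node $v$. The flow along this initial segment is of order $m_vB_v=f_v/A_v\gtrsim1$, a contradiction. Suppose that a readout were unused, and follow a route that ends there, starting from its last used node $u$. The flow that ends with this segment is of order $m_uA_u/\lambda=f_u/(\lambda B_u)\gtrsim1$, again a contradiction.

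Now apply Eq.~\eqref{eq:ratios} to used nodes that are not full, and to used edges. With Lemma~\ref{lem:limit}, it shows that ratios of heights converge to positive limits within a cell. Applied to full nodes and bridges, it gives Eq.~\eqref{eq:leak}. At a data node, $h(g^-)=1$. At a readout, $h(r^+)/\lambda$ is the fraction of the flow through $r$ that ends there. This fraction converges, and it is bounded below because $B_r\lesssim1/\lambda$.

Consequently no cell is both top and bottom, the relation $\succ$ has no cycles, no cell lies above a top cell, and no cell lies below a bottom cell. A route starts in a top cell and ends in a bottom cell. It changes cell only by descending through a full node or by ascending along a bridge. A route with $F^*_\pi>0$ contains no bridge, so it only descends. Every trap is visited by such a route, and so it has gates above and below.

Each route enters a trap $C$ as often as it leaves it. Summing with the weights $F_\pi$ gives
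\begin{equation}
\sum_{v\text{ full},\,v^+\in C}(\alpha_v-m_v)+\sum_{\text{bridges into }C}\epsilon_\gamma
=\sum_{v\text{ full},\,v^-\in C}(\alpha_v-m_v)+\sum_{\text{bridges out of }C}\epsilon_\gamma .
\end{equation}
This is the first part of Eq.~\eqref{eq:balance}, and its limit is the second.
\end{proof}

Let $\Gamma_{\rm top}$ be the set of full nodes with $v^-$ in a top cell. Let $\Gamma_{\rm bot}$ be the set of full nodes with $v^+$ in a bottom cell. Every route meets both sets, and a route with $F_\pi^*>0$ meets each exactly once. Both are therefore minimum cuts. If there is a trap, a route with $F_\pi^*>0$ that visits it meets the two sets at different nodes, so the minimum cut is not unique. If there is no trap, then $\Gamma_{\rm top}$ contains all the full nodes. Every maximum flow saturates every minimum cut, so every minimum cut is contained in $\Gamma_{\rm top}$, and hence equals it. This proves the first sentence of Theorem~\ref{thm:phases}(a).

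\subsection{The Limiting Walk}

The entries of $K$ and $T$ are bounded. We pass to a subsequence on which they converge to matrices $K^*$ and $T^*$. The only rows of $K^*$ that can depend on the subsequence are the rows $v^-$ with $v$ unused. Call these ports \emph{idle}. By Eq.~\eqref{eq:K}, $K^*(x,y)=0$ when $y$ is idle and $x$ is not. The idle rows therefore have no effect on the quantities that we compute. In the other rows, the positive entries of $K^*$ are exactly the arrows of Sec.~\ref{sec:bias}.

\begin{lemma}\label{lem:walk}
\begin{enumerate}
\item[(i)] The walk $T^*$ never moves from a cell to a port outside it. On a trap it is stochastic and irreducible. In a top cell it eventually exits at a data node, and in a bottom cell it eventually exits at a readout. If $g$ is full, every port in the cell of $g^+$ can be reached from $g^+$.
\item[(ii)] If $R$ drains every trap, then $K_R^*$ has spectral radius less than one. If exactly one trap is not drained, then the spectral radius is one, and it is a simple eigenvalue.
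\end{enumerate}
\end{lemma}

\begin{proof}
(i) In the limit, the walker leaves a used node only along used edges, and it is never transmitted by a full node. So it stays in its cell. It can cross the link of a used edge in either direction, since the loads of used nodes are positive.

Let $v$ be used but not full. From $v^-$ the walker can reach $v^+$ by going up a used edge, being reflected, and being transmitted at $v$. This is possible unless $v$ is a data node. In the same way it can reach $v^-$ from $v^+$, unless $v$ is a readout. From any port, the walker can therefore reach either the entire cell or a port at which it exits with positive probability. This proves the claims for the three kinds of cell.

Finally, a step to a used node that is not full may end on either of its ports. The set of ports that can be reached from $g^+$, with $g$ full, is thus closed under both kinds of link.

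(ii) A chain of arrows that leaves a cell either crosses a full node from $v^+$ to $v^-$, or follows a bridge. In both cases the next cell that it meets is higher. Idle ports are entered only from idle ports further downstream. Every cycle of $K_R^*$ thus lies within one cell, and $K_R^*$ is block triangular. Its diagonal blocks are the cells, together with zeros for the ports of unused nodes.

By Lemma~\ref{lem:heights}, the block of a cell is diagonally similar to the corresponding block of $T_R^*$. By (i) and the Perron--Frobenius theorem, this block has spectral radius less than one for top cells, bottom cells, and drained traps. For an undrained trap it has the simple leading eigenvalue one.
\end{proof}

Part (ii) and Theorem~\ref{thm:solution} prove Theorem~\ref{thm:bias}(a). They also show that all errors have finite ridge-less limits when there is no trap.

\subsection{Exponents}

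In this subsection $\alpha=\alpha^*$. Put $\ell=\log(1/\lambda)$ and $t_C=-\log h(C)$. Then $t_C=O(1)$ on top cells and $t_C=\ell+O(1)$ on bottom cells. On a trap $L_C^\uparrow=L_C^\downarrow$, so Eq.~\eqref{eq:leak} gives
\begin{equation}
2t_C=\max_{C'\succ C}t_{C'}+\min_{C\succ C'}t_{C'}+O(1).
\end{equation}
Any limit point of $t/\ell$ therefore solves Eq.~\eqref{eq:theta}.

Let $\theta$ be any solution, and put $d=t-\ell\theta$ and $D=\max_Cd_C$. For a trap $C$, let $C'\succ C$ maximize $t_{C'}$. Then $2d_C\le d_{C'}+D+O(1)$, which we write as $D-d_{C'}\le2(D-d_C)+O(1)$. If the maximum $D$ is attained at a trap, we iterate this inequality from there until we reach a top cell, and we find $D=O(1)$. Otherwise $D=O(1)$ directly. The same argument bounds $-d$, with $C'$ chosen to maximize $\theta(C')$. Hence
\begin{equation}
h(C)\asymp\lambda^{\theta(C)},\label{eq:hpower}
\end{equation}
which also shows that the solution is unique.

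For each trap, choose cells that attain the maximum and the minimum in Eq.~\eqref{eq:theta}. Then $\theta(C)$ is the probability that fair coin tosses between these choices lead from $C$ to a bottom cell. It is therefore rational and lies in $(0,1)$.

\emph{Proof of Theorem~\ref{thm:phases}(b).} Each route leaves the union of the top cells once more than it enters it. Summing with the weights $F_\pi$ gives $\Fmax-|F|=\sum_{C\text{ top}}L_C^\downarrow$. Since $\theta$ does not decrease downward, this sum is of order $\lambda^{\theta_{\min}}$. Equation~\eqref{eq:nu} now follows from Eq.~\eqref{eq:dof}. If there is a trap, then $\theta_{\min}<1$, and the left side of Eq.~\eqref{eq:nu} diverges. This is impossible if the limiting spectrum has a gap above zero.

\emph{Proof of Theorem~\ref{thm:phases}(c).} Let $p_g$ be the probability that the walker started at $g^+$ exits at a data node. By Eq.~\eqref{eq:landauer}, $B_gp_g$ is the excess test error for unit noise and no teacher. We first show that
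\begin{equation}
\test_g\asymp1+B_gp_g .\label{eq:noiseonly}
\end{equation}
The lower bound holds because Eq.~\eqref{eq:solution} is increasing in $\rho$. For the upper bound, the prediction is linear in the training labels. Given $W$, their covariance has norm at most $\|H\|^2\max_v\rho_v$. Outside an event of exponentially small probability, this is bounded by a constant that does not depend on $\lambda$. That event does not contribute as $n\to\infty$, by the polynomial bounds following Eq.~\eqref{eq:G}. Hence $\lim\E\hat y^2\lesssim B_gp_g$, and Eq.~\eqref{eq:noiseonly} follows.

Recall that $B_g=1/h(g^+)$. If $g^+$ is in a top cell, then $B_g\asymp1$ and we are done. For the other cases we need two estimates.

First, the probability of stepping from a cell $C$ to a port outside it is $O(L_C^\uparrow+L_C^\downarrow)$. Such a step must cross a full node or use an unused edge, and the flow on an unused edge is the sum of the leaks of the bridges through it.

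Second, let $\gamma$ be a gate with lower cell $C$. Start the walker at any port if $C$ is a trap, or at $g^+$ if $C$ is the bottom cell that contains it. Then, with probability $\gtrsim\epsilon_\gamma$, it passes through $\gamma$ into the upper cell within a bounded number of steps, without leaving $C$ beforehand. Indeed, by Lemma~\ref{lem:walk}(i) it reaches the gate with probability $\gtrsim1$. A full node transmits it with probability $m_v/\alpha_v$. From $u^+$, it follows a bridge to $v$ and lands on $v^-$ with probability
$(\epsilon_\gamma/f_u)\,\phi_v\prod_{k\text{ interior}}(1-\phi_k)\asymp\epsilon_\gamma$.

Now let $C$ be a trap, and let $\gamma$ be the gate above it with the largest leak. Since $L_C^\uparrow=L_C^\downarrow$, we have $\epsilon_\gamma\asymp L_C^\uparrow+L_C^\downarrow$. Divide time into blocks of bounded length. In each block the walker leaves $C$ with probability $O(\epsilon_\gamma)$, and leaves through $\gamma$ with probability $\gtrsim\epsilon_\gamma$. It therefore reaches the upper cell with probability $\gtrsim1$. Repeating this at most once per cell, it reaches a top cell and exits at a data node with probability $\gtrsim1$. So if $g^+$ is in a trap, then $p_g\asymp1$ and $B_gp_g\asymp\lambda^{-\theta_g}$.

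If $g^+$ is in a bottom cell $C$, the expected time spent in $C$ before leaving or exiting is bounded, by Lemma~\ref{lem:walk}(i). The first estimate then gives $p_g\lesssim L_C^\uparrow$. The second estimate and the previous paragraph give $p_g\gtrsim L_C^\uparrow$. By Eqs.~\eqref{eq:leak} and~\eqref{eq:hpower}, $L_C^\uparrow\asymp\lambda^{1-\theta_g}$. Since $B_g\asymp1/\lambda$, this proves Eq.~\eqref{eq:exponent}.

\subsection{The Shape of a Peak}\label{app:shape}

We now prove Theorem~\ref{thm:bias}(b), so $\alpha$ is again allowed to vary. Let $C$ be the only trap, and put $L=L_C^\uparrow+L_C^\downarrow$. Only top cells lie above $C$, and only bottom cells lie below it. Lemma~\ref{lem:heights} gives $L_C^\uparrow=(c_1+o(1))h(C)$ and $L_C^\downarrow=(c_2+o(1))\lambda/h(C)$, with $c_1,c_2>0$. By Eq.~\eqref{eq:balance},
\begin{equation}
L^2=\Delta_C(\alpha)^2+4L_C^\uparrow L_C^\downarrow=(1+o(1))\big(\Delta_C(\alpha)^2+\kappa\lambda\big),\qquad\kappa=4c_1c_2 .\label{eq:L}
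\end{equation}
Gates that do not touch $C$ have leaks of order $\lambda$. All leaks are therefore $O(L)$.

\emph{The leading eigenvalue.} Let $1-\eta$ be the Perron root of $T_R$, and hence of $K_R$. We claim that
\begin{equation}
\eta=(1+o(1))\,L\Big/\sum_{x\in C}\mu(x).\label{eq:eta}
\end{equation}
Let $r\ge0$ be a right eigenvector of $T_R$ with maximum one. The only recurrent class of $T_R^*$ is $C$. Hence $r$ converges to the probability of hitting $C$ under $T_R^*$, and in particular $r\to1$ on $C$. For $y\in C$, put $q(y)=\mu(y)-\sum_{x\in C}\mu(x)T_R(x,y)$, which is nonnegative by Eq.~\eqref{eq:stationary}. The eigenvalue equation gives
\begin{equation}
\eta\sum_{x\in C}\mu(x)r(x)=\sum_{y\in C}q(y)r(y)-\sum_{x\in C,\ y\notin C}\mu(x)T_R(x,y)r(y).\label{eq:flux}
\end{equation}

The sum of the $q(y)$ is the total flux that leaves $C$ or is killed, when the ports of $C$ carry the weights $\mu$. No used edge of $C$ is killed. A full node on the boundary of $C$ receives the flux $(1+o(1))\alpha_v$ along used edges, and transmits the fraction $m_v/\alpha_v$. The flux along unused edges is the total leak of the bridges that touch $C$. Only an $o(1)$ fraction of it lands back in $C$ in the same step, because that requires crossing a full node. Hence $\sum_yq(y)=(1+o(1))L$.

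Up to $o(L)$, the outgoing flux that is not killed lands in one of two places. It may land in a top or bottom cell. Or it may be transmitted by an unused node, after which the limiting walk continues along a bridge into a top or bottom cell. In both cases $r\to0$ at the landing port. The last sum in Eq.~\eqref{eq:flux} is therefore $o(L)$, which proves Eq.~\eqref{eq:eta}.

\emph{The coupled case.} By Lemma~\ref{lem:walk}(ii), the eigenvalue one of $K_R^*$ is simple. Hence
\begin{equation}
(I-K_R)^{-1}=\Pi/\eta+O(1),\label{eq:pole}
\end{equation}
where the spectral projection $\Pi$ converges to the rank-one projection $\Pi^*$ of $K_R^*$. The matrix $K^*_R$ is nonnegative and block triangular, and its other blocks have spectral radius less than one. So for $x$ not idle, $\Pi^*(x,y)>0$ exactly when there is a chain of arrows avoiding $R$ from $x$ through $C$ to $y$. Thus $\eta\,\bias_g^R\to(K^*\Pi^*\rho')(g^+)$. This limit does not depend on the subsequence, and it is positive exactly when $g$ is coupled to the teacher through $C$. Equations~\eqref{eq:L} and~\eqref{eq:eta} then give Eq.~\eqref{eq:shape}.

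\emph{The uncoupled case.} Let $X=(I-K_R)^{-1}\rho'$, which is $O(1/L)$ by Eqs.~\eqref{eq:eta} and~\eqref{eq:pole}. Outside the idle rows, every entry of $K$ that vanishes in the limit is $O(L^2)$. This is because, by Eq.~\eqref{eq:K}, it is a bounded multiple of the square of a sum of leaks. Coupling can fail in two ways.

Suppose first that $C$ cannot be reached from $g^+$. Let $U$ be the set of ports that can be reached by a first arrow from $g^+$, followed by arrows that avoid $R$. On $U$ we have $X=\rho'+K_R|_UX+O(L^2)\,O(1/L)$, and $K_R^*|_U$ has spectral radius less than one. So $X$ is bounded on $U$. The entries $K(g^+,y)$ with $y\notin U$ are $O(L^2)$, so $(KX)(g^+)$ is bounded.

Suppose instead that no teacher port can be reached from $C$. Let $U$ be the set of ports that can be reached from $C$ by arrows that avoid $R$. Then $\rho'=0$ on $U$, so $X=K_R|_UX+O(L)$ there. Entrywise, $(I-K_R|_U)^{-1}$ is bounded by $(I-K_R)^{-1}=O(1/L)$. So $X$ is bounded on $U$, and in particular on $C$. The restriction of $K_R^*$ to the complement of $C$ has spectral radius less than one, so $X$ is bounded everywhere.

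The argument for the test error is the same, with $R=\emptyset$ and with $\rho$ in place of $\rho'$. This completes the proof of Theorem~\ref{thm:bias}.

\emph{Several traps.} At any fixed widths, Eqs.~\eqref{eq:leak} and~\eqref{eq:hpower} show that each $m_v$ is of the order of a known rational power of $\lambda$. The same then holds for all flows and heights, and for all nonzero probabilities of moving, exiting, or being killed. These are built from the $m_v$ without subtraction. By the matrix-tree theorem~\cite{Chaiken}, each entry of $(I-T_R)^{-1}$ is a ratio of two sums over rooted spanning forests, whose terms are products of these probabilities. There are no cancellations. The exponent of each nonzero entry is therefore the difference of two minimal forest weights, and the exponent of $\bias_g^R$ follows from Eq.~\eqref{eq:solution}.

\section{Spectral Gap of the Hessian}

It remains to prove the finite-$n$ statements of Theorem~\ref{thm:phases}(a). We use a net argument of the kind that is standard for tall random matrices~\cite{LPRT}, applied at several scales.

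Assume that there is no trap, and let $\Gamma$ be the set of full nodes. Every route meets $\Gamma$, and a route with $F^*_\pi>0$ meets it exactly once. Splitting each route at its first and last visits to $\Gamma$ gives
\begin{equation}
Z=U\,H_{\Gamma\Gamma}\,\tilde U^T .\label{eq:factor}
\end{equation}
Here $U$ sums the matrix products along paths that run from a data node to their first node in $\Gamma$. The matrix $\tilde U$ is defined in the same way in the reversed network, starting from the readouts. The matrix $H_{\Gamma\Gamma}$ is the identity plus a block nilpotent matrix, so the norm of its inverse is bounded by a polynomial in $\|W\|$.

We show that there are constants $c,\varepsilon_0>0$ such that, for all large $n$ and all $\varepsilon\le\varepsilon_0$,
\begin{equation}
\Pr\Big[\inf_{\|w\|=1}\|Uw\|<\varepsilon|V|^{-1/2}\Big]\le\varepsilon^{cn}.\label{eq:gap}
\end{equation}
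The proof does not use the absence of edges into the data nodes, so it also applies to $\tilde U$.

Let $V_0$ be the set of nodes that can be reached from a data node by a path whose nodes, except possibly the last, avoid $\Gamma$. It contains $\Gamma$. Given $w$, put $z_v=w_v$ on $\Gamma$, and put $z_u=\sum_{(u,k)\in E}W_{uk}z_k$ on $V_0\setminus\Gamma$. Then $Uw$ is the restriction of $z$ to the data nodes. On the event in Eq.~\eqref{eq:gap}, we can rescale $w$ so that $\max_{v\in V_0}\|z_v\|=1$, while $\|z_g\|<\varepsilon$ at every data node.

Fix a small constant $s>0$, let $q=|V|+1$, and set $\eta_i=\varepsilon^{s^{q-i}}$ for $0\le i\le q$. For some $i<q$, no block norm lies in $[\eta_{i+1},\eta_i)$. Write $\eta=\eta_i$ and $\xi=\eta_{i+1}=\eta^{1/s}$. Let $S$ be the set of nodes of $V_0$ with $\|z_v\|\ge\eta$. It is nonempty and contains no data node. Let $S'$ be the set of nodes in $V_0\setminus\Gamma$ that have an edge into $S$. We may assume that $\|W\|\le1/\eta_0$, since the opposite event has probability at most $e^{-c'n/\eta_0^2}$.

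\emph{A Hall inequality.} Write $\alpha(S)$ for the total width of $S$. We claim that $\alpha(S')>\alpha(S)$. A node $u\in V_0\setminus(\Gamma\cup S')$ has $\|z_u\|\le|V|\xi/\eta_0<\eta$ when $s$ and $\varepsilon$ are small. Hence $S\setminus\Gamma=S\cap S'$. A last node of $S$ in topological order is not in $S'$, so $S\cap\Gamma$ is nonempty.

Every route with $F_\pi^*>0$ that meets $S\cap\Gamma$ starts outside $S$. The node just before its first entry into $S$ lies in $S'\setminus S$, and it is not full. Therefore
\begin{equation}
\alpha(S\cap\Gamma)\le\sum_{u\in S'\setminus S}f_u^*<\alpha(S'\setminus S).
\end{equation}
Adding $\alpha(S\cap S')$ to both sides proves the claim.

\emph{The net.} Let $N_S$ and $N_{S'}$ be the total dimensions of the two sets. The vectors $(z_v)_{v\in S}$ whose block norms lie in $[\eta,1]$ have a $\xi$-net, made of such vectors, of size at most $(C/\xi)^{N_S}$. Some point $z'$ of the net satisfies
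\begin{equation}
\Big\|z'_u\mathbf 1_{u\in S}-\sum_{k\in S,\ (u,k)\in E}W_{uk}z'_k\Big\|\le C\xi/\eta\qquad\text{for all }u\in S'.
\end{equation}
For fixed $z'$, these sums are independent over $u$. Each has independent normal entries of variance at least $\eta^2\min_eJ_e/n$. The probability that all the inequalities hold is thus at most $(C'\xi/\eta^2)^{N_{S'}}$. A union bound over the net gives at most
\begin{equation}
(C'')^n\,\xi^{(1-2s)N_{S'}-N_S}.
\end{equation}
By the Hall inequality, the exponent is at least a positive multiple of $n$ when $s$ is small. We have $\xi\le\varepsilon^{s^q}$, and there are finitely many choices of $i$ and $S$. This proves Eq.~\eqref{eq:gap}.

By Eqs.~\eqref{eq:factor} and~\eqref{eq:gap}, the smallest nonzero singular value $\sigma$ of $Z$ exceeds a positive constant with probability $1-e^{-cn}$. Moreover, every fixed inverse moment of $\sigma$ stays bounded as $n\to\infty$. Since
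\begin{equation}
\big\|(\lambda I+Z^TZ)^{-1}Z^T-Z^+\big\|\le\lambda/\sigma^3,
\end{equation}
we get $n^{-1}\E\|\delta(\lambda)-\delta(0)\|^2\lesssim\lambda^2$, uniformly for large $n$. Each of our errors is a squared $L^2$ norm of blocks of $\delta$, or of their conditional expectations. The limits $n\to\infty$ and $\lambda\to0$ therefore commute, which completes the proof of Theorem~\ref{thm:phases}.

\end{document}
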